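# Rates and limit theorems for lattice approximations of stochastic dominance constrained optimization models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization models with a $k$th order stochastic dominance constraint on a compact set of thresholds. The random vector has a smooth, rapidly decreasing density on $\mathbb R^s$, $s\ge2$, and enters the outcome affinely. Its distribution is replaced by a randomized lattice with $n$ points per unit volume, weighted by the density.

For $k\ge2$, convexity and the uniform dominance condition give the error $O_P(n^{-k})$ for the optimal value in every dimension. No scenario method that ignores the benchmark has a better worst-case exponent. For linear outcomes with a nondegenerate interior solution and one binding threshold, we determine the limit law under randomly rotated lattices.

Under the same conditions we treat $k=1$ with finitely many thresholds, the binding one being nonzero. This is the case of chance constraints. Every fixed decision is then evaluated with error $O_P(n^{-1})$, but the optimal value is too optimistic by the exact order $n^{-2/(s+1)}$. This order also holds for shifted rank-1 lattices with random generators. For $s\ge4$ it is worse than Monte Carlo.

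## 1. Introduction and contents

Dominance constrained models are solved after the underlying distribution has been replaced by finitely many scenarios. In (Dentcheva-Römisch 13) the resulting error is bounded by a Wasserstein distance, and a limit theorem with rate $n^{-1/2}$ is given for Monte Carlo scenarios. The authors name Quasi-Monte Carlo approximations as a research topic, and they suggest that constraints of higher order may be more stable. A Wasserstein bound cannot reveal faster rates, since for a density on $\mathbb R^s$ it never decays faster than $n^{-1/s}$.

We address both points for lattice scenarios, smooth densities and outcomes that are affine in the random vector. The answer depends sharply on the order.

| Order | Error of the optimal value | Limit law |
|---|---|---|
| $k\ge3$ | $n^{-k}$ | nonintegrable random Fourier series |
| $k=2$ | $n^{-2}$ | value of a random optimization problem |
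| $k=1$, smooth benchmark | at most $n^{-1}$ | not determined here |
| $k=1$, discrete benchmark | $n^{-2/(s+1)}$ | negative infimum over a random lattice |

The upper bounds for $k\ge2$ need only convexity and the uniform dominance condition. The other entries need the regularity conditions of Section 5, and the limit laws concern rotated lattices. The last row arises because the optimizer aligns the constraint with hyperplanes that carry the lattice points.

**Earlier work.** Consistency of Quasi-Monte Carlo approximations is shown in (Pennanen-Koivu 05) and (Melnikov-Milz 24). Pointwise rates are transferred to optimal values, under additional assumptions, in (Homem-de-Mello 08). Rates for quantiles and expected shortfall of a fixed outcome appear in (He-Wang 21). For two-stage programs, (Heitsch-Leövey-Römisch 16) obtain a rate near $n^{-1}$ up to a remainder from higher ANOVA terms. Kinks can also be removed by changing the integrand (Griewank et al. 18), and non-normal errors of lattice rules are documented in (L'Ecuyer-Munger-Tuffin 10). We know of no earlier limit theorem for optimal values under lattice scenarios.

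Several ideas are borrowed:

- Flat boundaries produce small errors for generic lattices (Brandolini-Colzani-Travaglini 97, Skriganov 98). Section 3 adapts this mechanism.
- Limit laws for counting errors are derived from equidistribution of lattices in (Marklof 00) and (Dolgopyat-Fayad 20).
- Lattice points lie on few hyperplanes (Marsaglia 68). Our first order exponent also occurs for the integer hull of a ball (Bárány-Larman 98).
- Theorem 3 is close in spirit to the exploration of convex functions in (Bubeck-Eldan 16).

Contents of the paper:

(1) Models, lattice scenarios and local error bounds (Sections 2 and 3)

(2) Stability and optimal rates for $k\ge2$ (Section 4)

(3) Sensitivity and localization (Section 5)

(4) Limit theorems (Sections 6 and 7)

## 2. Optimization models and lattice approximations

Fix $k\in\mathbb N$. Let $T(t)=t^{k-1}/(k-1)!$ for $t>0$ and $T(t)=0$ otherwise, and put $F_X^{(k)}(\eta)=\mathbb E\,T(\eta-X)$. For $k=1$ this is the left-continuous distribution function. Following (Dentcheva-Ruszczyński 03), we study

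$$\min\big\{f(x):x\in D,\ F^{(k)}_{G(x,\xi)}(\eta)\le F_Y^{(k)}(\eta)\quad(\forall\eta\in I)\big\}.\tag{1}$$

Here $D\subset\mathbb R^m$ is convex and compact, $I\subset\mathbb R$ is compact, and $f:\mathbb R^m\to\mathbb R$ is convex. The function $G(x,z)$ is continuous, concave in $x$, and of linear growth in $z$, locally uniformly in $x$. The benchmark $Y$ and the vector $\xi$, whose law is $P$, have finite moments of order $k-1$.

Finite sets $I$ arise from discrete benchmarks. For $k=1$, the inequalities above the smallest atom of $Y$ reduce to chance constraints at the other atoms. For $k=2$, an interval can be replaced by its endpoints and the atoms in it.

Let $v$ be the optimal value of (1), and set

$$F(x,\eta)=F^{(k)}_{G(x,\xi)}(\eta),\qquad \Gamma(x)=\sup_{\eta\in I}\big(F(x,\eta)-F_Y^{(k)}(\eta)\big).$$

The *uniform dominance condition* requires $\Gamma(\bar x)<0$ for some $\bar x\in D$. Except in Theorem 3 we assume:

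**(A)** $s\ge2$, $P$ has a density $\rho$ in the Schwartz class on $\mathbb R^s$, and $G(x,z)=g_0(x)+\langle g(x),z\rangle$.

An *affine lattice* $\mathcal L$ is a translate of a lattice, and $\mathcal L^*$ denotes the dual of that lattice. For $w\in\mathcal L^*$ let $\alpha_w\in\mathbb R/\mathbb Z$ be the common value of $\langle w,z\rangle$, $z\in\mathcal L$. Write $\mathrm e(t)=e^{2\pi it}$ and $\hat\Psi(w)=\int\Psi(z)\mathrm e(-\langle w,z\rangle)dz$. Poisson's formula reads

$$\operatorname{covol}(\mathcal L)\sum_{z\in\mathcal L}\Psi(z)-\int\Psi=\sum_{w\in\mathcal L^*\setminus\{0\}}\hat\Psi(w)\,\mathrm e(\alpha_w).\tag{2}$$

We use two random affine lattices $\Lambda_n$ of covolume $1/n$. Their random ingredients are independent.

**(L1) Rotated lattice.** $\Lambda_n=n^{-1/s}O(\Lambda+U)$. Here $\Lambda$ is any fixed lattice of covolume one, for instance $\mathbb Z^s$, $O$ is uniform on $SO(s)$, and $U$ is uniform on a fundamental cell.

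**(L2) Rank-1 lattice.** $n$ is prime and $\Lambda_n=\mathbb Z^s+\mathbb Z\ell/n+U$, with $U$ uniform on $[0,1)^s$. The generator $\ell$ is uniform on a set of at least $c_0n^s$ vectors modulo $n$. For each of them, all nonzero dual vectors have length at least $c_0n^{1/s}$. The constant $c_0>0$ is fixed.

A given $\omega\in\mathbb Z^s\setminus n\mathbb Z^s$ is a dual vector for a fraction $1/n$ of all generators. Hence sets as in (L2) exist for small $c_0$. They may be restricted further to any fixed fraction of preferred generators.

Let $R_n\ge1$ be the smallest radius outside which $(1+|z|)^{k+s}\rho(z)\le n^{-k-1}$. The *lattice approximation* $P_n$ has the scenarios $z\in\Lambda_n$, $|z|\le R_n$, with probabilities proportional to $\rho(z)$. Their number is $O(n)$ for compactly supported $\rho$, $O(n\log^{s/2}n)$ for normal distributions, and $n^{1+o(1)}$ in general.

Replacing $P$ by $P_n$, with the benchmark unchanged, defines $F_n$, $\Gamma_n$ and $v_n$. Put

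$$d_n(x)=\sup_{\eta\in I}|F_n(x,\eta)-F(x,\eta)|,\qquad\text{so that}\quad|\Gamma_n-\Gamma|\le d_n.$$

Throughout, $n$ is large and probability spaces are complete. Constants $C$ do not depend on $n$, but may depend on the model and the dimension.

Let $Q_n=n^{-1}\sum_{z\in\Lambda_n}\rho(z)\delta_z$. For every realization,

$$\int(1+|z|)^{k-1}|P_n-Q_n|(dz)\le Cn^{-k-1},\qquad \sup_{x\in D}d_n(x)\le Cn^{-1/s}.\tag{3}$$

Indeed, nonzero dual vectors have length at least $n^{1/s}/C$. So $Q_n(\mathbb R^s)=1+O(n^{-k-1})$ by (2), and Mahler's compactness theorem gives fundamental cells of diameter $O(n^{-1/s})$. The first bound follows from the choice of $R_n$. The second follows by comparing sum and integral cell by cell. For $k=1$, the cells meeting a given hyperplane have total weight $O(n^{-1/s})$.

## 3. Local error bounds

Fix a smooth $\chi:\mathbb R\to[0,1]$ which equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define

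$$T_r^{\rm in}=T\,\chi(\cdot/r),\qquad T_r^{\rm out}=T-T_r^{\rm in},$$

$$\mathcal E_n[\varphi](x,\eta)=\int\varphi(\eta-\langle x,z\rangle)\,(Q_n-P)(dz).$$

**Lemma 1.** Assume (A) and (L1) or (L2). Let $K\subset\mathbb R^s\setminus\{0\}$ be compact and $\varphi\in C_c^\infty(\mathbb R)$. There is a constant $C$ with the following property. For $x_0\in K$, $0<r\le1$ and $M\ge1$, with probability at least $1-C\sqrt M/(nr)$,

$$|\mathcal E_n[\varphi(\cdot/r)](x,\eta)|\le \frac{Cr}{M^{k+1}},\qquad |\mathcal E_n[T_r^{\rm out}](x,\eta)|\le \frac{Cr^k(1+|\eta|)^{k-1}}{M^{k+1}}$$

for all $\eta\in\mathbb R$ and all $x\in K$ with $|x-x_0|\le r$.

**Proof:** Use orthonormal coordinates $z=(z_1,z')$ with first axis along $x_0$. For $0<\delta\le1$ let

$$\sigma(\delta)=\min\{|(\delta\omega_1,\omega')|:\omega\in\Lambda_n^*\setminus\{0\}\}.$$

We claim that

$$\mathbb P(\sigma(\delta)\le L)\le CL^s/(n\delta)\qquad(L\ge1).\tag{4}$$

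The event requires a dual vector with $|\omega|\le L/\delta$ and $|\omega'|\le L$.

Under (L1), a rotated vector satisfies the second inequality with probability at most $C(L/|\omega|)^{s-1}$. The sum of $|\omega|^{1-s}$ over the nonzero $\omega\in n^{1/s}\Lambda^*$ with $|\omega|\le L/\delta$ is at most $CL/(n\delta)$. This gives (4).

Under (L2), (4) is trivial if $L/\delta\ge n$. Otherwise at most $CL^s/\delta$ nonzero integer vectors qualify. None lies in $n\mathbb Z^s$, so each is dual with probability at most $1/(c_0n)$.

Let $r_j=2^jr$ for $0\le j\le J$, where $r_J\in(1/2,1]$. By (4), with the stated probability,

$$\sigma(r_j)\ge(2^jM)^{1/(2s)}\qquad(0\le j\le J).$$

We work on this event and put $A=2s(k+1)$.

Consider $\Psi(z)=\varphi((\eta-\langle x,z\rangle)/r_j)\rho(z)$. It is supported in a slab of width $O(r_j)$. Since $|x'|\le r_j$, applying any fixed product of the operators $r_j\partial_1,\partial_2,\dots,\partial_s$ to $\Psi$ gives a function bounded by $C(1+|z|)^{-s-1}$. Its $L^1$ norm is therefore $O(r_j)$, and

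$$|\hat\Psi(\omega)|\le Cr_j|(r_j\omega_1,\omega')|^{-A}.$$

A lattice with minimal distance $\sigma$ satisfies $\sum_{w\ne0}|w|^{-A}\le C\sigma^{-A}$. Hence (2) gives

$$|\mathcal E_n[\varphi(\cdot/r_j)](x,\eta)|\le Cr_j(2^jM)^{-k-1}.\tag{5}$$

The case $j=0$ is the first assertion.

For the second, let $\varphi_0=T\,(\chi(\cdot/2)-\chi)\in C_c^\infty(\mathbb R)$. Then

$$T_r^{\rm out}=\sum_{j<J}r_j^{k-1}\varphi_0(\cdot/r_j)+T_{r_J}^{\rm out}.$$

By (5), applied to $\varphi_0$, the sum contributes at most $Cr^kM^{-k-1}$. Each derivative of $T^{\rm out}_{r_J}(\eta-\langle x,z\rangle)\rho(z)$ has $L^1$ norm at most $C(1+|\eta|)^{k-1}$. So the last term contributes at most $C(1+|\eta|)^{k-1}\sigma(r_J)^{-A}$. Since $2^{-J}\le2r$, this suffices. ∎

**Proposition 2.** Assume (A) and (L1) or (L2).

(a) For $x\in D$ and $0<\varepsilon\le1$, we have $\mathbb P(d_n(x)>\varepsilon)\le C/(n\varepsilon^{1/k})$.

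(b) Let $G(x,z)=\langle x,z\rangle$ and let $K$ be as in Lemma 1. For $x_0\in K$ and $0<r\le1$,

$$\mathbb P\Big(\sup_{x\in K,\,|x-x_0|\le r}d_n(x)>Cr^k\Big)\le \frac C{nr}.$$

**Proof:** We may assume $r\ge1/n$, so (3) allows us to replace $P_n$ by $Q_n$. Apply Lemma 1 with $M=1$ and $\varphi=\chi$. The integral of $\chi((\eta-\langle x,z\rangle)/r)$ is $O(r)$ under $P$, and hence under $Q_n$. Since $0\le T_r^{\rm in}\le Cr^{k-1}\chi(\cdot/r)$, we obtain

$$|\mathcal E_n[T](x,\eta)|\le Cr^k(1+|\eta|)^{k-1}.$$

This proves (b).

In (a) there is no error if $g(x)=0$. Otherwise apply the last bound to the direction $g(x)/|g(x)|$ and the threshold $(\eta-g_0(x))/|g(x)|$. By homogeneity of $T$, the error is at most $Cr^k(|g(x)|+|\eta-g_0(x)|)^{k-1}\le C'r^k$, with $C'\ge1$. Take $r=(\varepsilon/C')^{1/k}$. ∎

## 4. Stability and optimal rates

Proposition 2 is not uniform over $D$. For convex models, accuracy at a bounded number of decisions is enough.

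**Theorem 3.** Let $k\ge2$ and let the uniform dominance condition hold, with $\Gamma(\bar x)=-\beta<0$. There is a constant $L$ such that for each $\varepsilon\in(0,\beta]$ there is a set $\mathcal T\subset D$ of at most $(15m^2)^m+2$ points with the following property. If $\tilde\Gamma$ and $\tilde v$ belong to any distribution with finite moments of order $k-1$, then

$$\max_{x\in\mathcal T}|\tilde\Gamma(x)-\Gamma(x)|\le\varepsilon\quad\Longrightarrow\quad|\tilde v-v|\le L\varepsilon .$$

**Proof:** Let $x^*$ solve (1), and put $\mu=(f(\bar x)-v)/\beta$. We include $x^*$ and $\bar x$ in $\mathcal T$. The functions $\Gamma$ and $\tilde\Gamma$ are convex. With $t=\varepsilon/\beta$, the point $(1-t)x^*+t\bar x$ is thus feasible for the perturbed model, and $\tilde v\le v+\mu\varepsilon$.

For the lower bound we pass to the affine hull of $D$. The case of a single point is trivial, so we may assume that $D$ has interior points. Put

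$$H=f-v+\mu\Gamma_+,\qquad\tilde H=f-v+\mu\tilde\Gamma_+,\qquad\delta=(1+\mu)\varepsilon.$$

For $x\in D$ and $t=\Gamma_+(x)/(\Gamma_+(x)+\beta)$, the point $(1-t)x+t\bar x$ is feasible. Its objective value is at most $v+(1-t)H(x)$. Thus $H\ge0=H(x^*)$ on $D$.

By John's theorem there are affine coordinates in which $\mathbb B\subset\{x\in D:H(x)\le\delta\}\subset m\mathbb B$, where $\mathbb B$ is the unit ball. Dilation about $x^*$ gives

$$\{x\in D:H(x)\le3\delta\}\subset5m\mathbb B.$$

Add the points of $D\cap m^{-1}\mathbb Z^m\cap7m\mathbb B$ to $\mathcal T$. The hypothesis gives $|\tilde H-H|\le\delta$ on $\mathcal T$.

The convex set $\tilde K=\{x\in D:\tilde H(x)\le2\delta\}$ contains the points $\pm e_i$, hence $m^{-1/2}\mathbb B$. Suppose it contains a point $x$ of norm $12m$. It then contains the ball of radius $1/(2\sqrt m)$ about $x/2$, and therefore a point $y\in\mathcal T$ with $|y|>5m$. But $H(y)\le3\delta$, a contradiction. Hence $\tilde K\subset12m\mathbb B$.

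Let $R=12m^{3/2}$. For $x\in\tilde K$ we have $-x/R\in\tilde K$, so

$$-\delta\le\tilde H(0)\le\frac{\tilde H(x)+2R\delta}{1+R}.$$

Thus $\tilde H\ge-(1+3R)\delta$ on all of $D$. On the perturbed feasible set $\tilde H=f-v$, which proves the lower bound. ∎

**Theorem 4.** Assume $k\ge2$, (A), the uniform dominance condition, and (L1) or (L2). Then, for all large $n$ and all $t>0$,

$$\mathbb P\big(|v_n-v|>t\,n^{-k}\big)\le Ct^{-1/k}.$$

**Proof:** Put $\varepsilon=tn^{-k}/L$. If $\varepsilon\le\min\{\beta,1\}$, apply Proposition 2(a) at each point of the deterministic set $\mathcal T$. For larger $\varepsilon$, the event is empty by (3) and Theorem 3. ∎

The exponent cannot be improved by any method that ignores the benchmark.

**Proposition 5.** Let $k\ge2$ and let $P$ be as in (A). There are $c>0$ and a family of models satisfying (A) and the uniform dominance condition, differing only in $Y$, with the following property. For every random distribution with at most $N$ scenarios, some member satisfies $\mathbb P(|\tilde v-v|>cN^{-k})\ge1/2$.

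**Proof:** Let $D$ be a compact interval on which the density of $\xi_1$ is positive. Take $f(x)=-x$, $G(x,z)=z_1-x$ and $I=\{0\}$, and write $F(x)=\mathbb E\,T(x-\xi_1)$. For $y$ in the middle third $D_0$ of $D$, choose a constant $Y$ with $T(-Y)=F(y)$. The solution is $x=y$.

Let $\tilde F$ be the perturbed function and $\delta$ be small. If $|\tilde v-v|\le\delta$, the perturbed solution $\tilde x$ is interior, so $\tilde F(\tilde x)=F(y)$. Hence $y$ lies within $\delta$ of the set $\{|F-\tilde F|\le C\delta\}$.

On each of at most $N+1$ intervals, $\tilde F$ is a polynomial of degree less than $k$. There the $k$th derivative of $F-\tilde F$ is the density of $\xi_1$. By Rolle's theorem, the above set has $O(N)$ components within these intervals. Taking $k$th differences shows that each has length $O(\delta^{1/k})$.

For $\delta=cN^{-k}$ with small $c$, at most half of $D_0$ is therefore solved with accuracy $\delta$. Fubini's theorem completes the proof. ∎

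## 5. Sensitivity and localization

We call the model *regular* if (A) holds with $m=s$ and $G(x,z)=\langle x,z\rangle$, and the following three conditions are met.

**(R1)** The solution $x^*$ is unique, nonzero and interior to $D$, and $f$ is $C^2$ near $x^*$.

**(R2)** Exactly one threshold $\eta^*$ is binding at $x^*$. The density $p$ of $\langle x^*,\xi\rangle$ at $\eta^*$ is positive. Moreover, one of the following holds:

- (a) $I$ is finite, and $\eta^*\ne0$ if $k=1$.
- (b) $I$ is an interval with $\eta^*$ in its interior, $F_Y^{(k)}$ is continuous on $I$ and $C^2$ near $\eta^*$, and $\kappa:=\partial_\eta^2\big(F_Y^{(k)}-F(x^*,\cdot)\big)(\eta^*)>0$.

The function $F$ is smooth for $x\ne0$. Near $x^*$, the supremum defining $\Gamma(x)$ is thus attained at a unique point $\eta(x)$. The function $\eta(\cdot)$ is $C^1$, and $\Gamma$ is $C^2$.

**(R3)** $\nabla f(x^*)=-\lambda\nabla\Gamma(x^*)\ne0$ with $\lambda>0$, and the form $q(h)=\frac12\langle h,\nabla^2(f+\lambda\Gamma)(x^*)h\rangle$ is positive definite on $\mathcal C=\nabla\Gamma(x^*)^\perp$.

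**Example.** Let $\xi$ be normal with mean $\bar\xi\ne0$ and identity covariance. Take $f(x)=-\langle\bar\xi,x\rangle$, $I=\{-1\}$, and a large ball $D$ about the origin. For $k\ge2$ the Hessian of $F(\cdot,-1)$ is positive definite away from zero, and the model is regular whenever $F_Y^{(k)}(-1)>0$. For $k=1$ the constraint reads $a|x|\le1+\langle\bar\xi,x\rangle$, with a normal quantile $a$. If $a>|\bar\xi|$, this is an ellipsoid and the model is regular.

**Coordinates.** A change of variables $z\mapsto Sz$, $x\mapsto S^{-\top}x$ with $\det S=1$ makes $x^*=e_1$. We use these coordinates from now on, which affects only the constants and radii in Section 3. Put $\rho_0(z')=\rho(\eta^*,z')$, so that $\int\rho_0=p$.

For $k=1$ in case (a), choose the last $s-1$ rows of $S$ orthogonal to $\mathbb E[\xi\mid\langle x^*,\xi\rangle=\eta^*]$. This is possible because $\eta^*\ne0$, and it gives $\int z'\rho_0(z')dz'=0$.

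Near $x^*$ we describe $x$ by $c=\Gamma(x)$ and the orthogonal projection $h$ of $x-x^*$ onto $\mathcal C$. Put $\Delta=|c|+|h|^2$. Then $x-x^*=h+O(\Delta)$, and Taylor's formula for $f+\lambda\Gamma$ gives

$$f(x)-v=-\lambda c+q(h)+o(\Delta).\tag{6}$$

Set $\varepsilon_n=n^{-2/(s+1)}$ for $k=1$ in case (a), and $\varepsilon_n=n^{-k}$ otherwise. Let $\mathcal W_n=(v_n-v)/\varepsilon_n$. Define $\mathcal W_n^R$ in the same way, with the approximate model restricted to points near $x^*$ that satisfy $\Delta\le R\varepsilon_n$.

**Proposition 6.** For a regular model, under (L1) or (L2), and for $R\ge1$,

$$\limsup_{n\to\infty}\mathbb P\big(\mathcal W_n\ne\mathcal W_n^R\ \text{ or }\ \mathcal W_n=\infty\big)\le CR^{-1/k}.$$

In particular, $v_n-v=O_P(\varepsilon_n)$.

**Proof:** By (6), there are a compact neighborhood $K\not\ni0$ of $x^*$ and $C_1\ge1$ such that, on $K$, we have $\Delta\le1$ and

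$$\Delta\le C_1\big((f(x)-v)_++c_+\big).$$

Consider the point with $h=0$ and $c=-R\varepsilon_n/(4C_1(1+\lambda))$. Its objective value is at most $v+R\varepsilon_n/(2C_1)$ for large $n$. By Proposition 2(a), it is feasible for $P_n$ except with probability $CR^{-1/k}$.

Every point that is feasible for $P_n$ and obeys this objective bound lies in $K$ for large $n$. This follows from (3), compactness, lower semicontinuity of $\Gamma$ and uniqueness of $x^*$. If such a point has $\Delta>R\varepsilon_n$, then $\Gamma(x)\ge\Delta/(2C_1)$.

It remains to sum, over $\delta=2^jR\varepsilon_n\le1$, the probability that

$$\Gamma(x)-\Gamma_n(x)\ge\delta/(2C_1)\quad\text{for some }x\in K\text{ with }\Delta\le2\delta.$$

We cover $\{\Delta\le2\delta\}$ by balls of radius $r$. Below, $c_1$ is a sufficiently small constant.

*Order $k\ge2$.* Take $r=c_1\delta^{1/k}$. The set has diameter $O(\sqrt\delta)$, so $O(1)$ balls suffice. Proposition 2(b) bounds the probability by $C(\varepsilon_n/\delta)^{1/k}$.

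*Order $k=1$, case (a).* Take $r=c_1\delta$. Now $O(\delta^{-(s-1)/2})$ balls suffice, and the bound is $C(\varepsilon_n/\delta)^{(s+1)/2}$.

*Order $k=1$, case (b).* Take $r=c_1\sqrt\delta$, so $O(1)$ balls suffice. Let $\varphi$ be a smooth probability density supported in $[-1,1]$. Averaging the thresholds $\eta(x)-rt$ against $\varphi(t)$ and using (3) gives

$$\Gamma_n(x)\ge\Gamma(x)-Cr^2+\mathcal E_n[(T*\varphi)(\cdot/r)](x,\eta(x)).$$

We have $T*\varphi-T_1^{\rm out}\in C_c^\infty(\mathbb R)$. By Lemma 1 with $M=r^{-1/2}$, the last term is $O(r^2)$ on each ball, except with probability $C/(nr^{5/4})$. These probabilities sum to $O(n^{-3/8})$.

This proves the first assertion, and (6) gives the second. ∎

We shall use the following consequence. Suppose $W$ is the infimum of countably many random variables $W^{(j)}$, and

$$\mathcal W_n\le W^{(j)}+o_P(1)\quad(\forall j),\qquad \mathcal W_n^R\ge W-o_P(1)\quad(\forall R).\tag{7}$$

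Then $W$ is finite and $\mathcal W_n\to W$ in probability.

**Random lattices.** A *Haar lattice* is distributed according to the invariant probability measure on $SL_s(\mathbb R)/SL_s(\mathbb Z)$. Its dual is again a Haar lattice. A uniformly distributed translate is a *Haar affine lattice*. We use two published results.

- For a Borel function $\Psi\ge0$, the expected sum of $\Psi$ over the nonzero points of a Haar lattice is $\int\Psi$ (Siegel 45).
- If $A_n\in SL_s(\mathbb R)$ and $\|A_n\|\to\infty$, then $A_nO\Lambda$, with $O$ and $\Lambda$ as in (L1), converges in distribution to a Haar lattice (Eskin-McMullen 93, Theorem 1.2, for the subgroup $SO(s)$).

In each proof below, $\mathcal L_n$ is a deterministic affine image of $\Lambda_n$ with covolume one. Its translation is uniform given the underlying lattice. When the underlying lattices converge in distribution, Skorokhod's theorem lets us assume

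$$\mathcal L_n=M_n(\mathbb Z^s+U),\qquad\mathcal L=M(\mathbb Z^s+U),\qquad M_n\to M\ \text{ a.s.},\tag{8}$$

with an independent uniform $U$. Each $w\in\mathcal L^*$ then has counterparts $w^n\in\mathcal L_n^*$ with $w^n\to w$ and the same phase $\alpha_w$.

## 6. Limit theorem for second and higher order constraints

Let $k\ge2$ and let $\mathcal L$ be a Haar affine lattice. For $(h,t)\in\mathbb R^s\times\mathbb R$ define

$$Z(h,t)=\sum_{w\in\mathcal L^*\setminus\{0\}}\frac{\hat\rho_0(w'-w_1h')}{(-2\pi i w_1)^k}\ \mathrm e\big(\alpha_w-w_1(t-h_1\eta^*)\big).\tag{9}$$

The function $\min\{1,|w_1|^{-k}|\hat\rho_0(w'-w_1h')|\}$ is integrable. By Siegel's formula, (9) therefore converges absolutely almost surely for each $(h,t)$.

**Theorem 7.** Let the model be regular, let $k\ge2$, and assume (L1). Then $Z$ has a continuous version, and $n^k(v_n-v)\xrightarrow{d}W_k$, where

$$W_k=\lambda Z(0,0)\quad(k\ge3),\qquad W_2=\inf_{h\in\mathcal C}\{q(h)+\lambda V(h)\}.$$

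Here $V(h)=Z(h,0)$ in case (a), while in case (b)

$$V(h)=\sup_{t\in\mathbb R}\Big\{Z\big(h,\langle\nabla\eta(x^*),h\rangle+t\big)-\frac\kappa2t^2\Big\}.$$

The limit is finite and is not almost surely zero. If $k\ge3$ or $I$ is finite, then $\mathbb E|W_k|=\infty$.

**Proof:** *Step 1: the local error process.* Put

$$Z_n(h,t)=n^k(F_n-F)(e_1+h/n,\ \eta^*+t/n).$$

Let $\mathcal L_n$ be the image of $\Lambda_n$ under $y=(n(z_1-\eta^*),z')$. The equidistribution theorem applies, so we may assume (8).

Replace $P_n$ by $Q_n$ and $T$ by $T^{\rm in}_{N/n}$ in $Z_n$, and call the result $Z_n^N$. It is the sum over $\mathcal L_n$, minus the integral, of

$$T_N^{\rm in}\big(t-h_1\eta^*-\langle h',y'\rangle-(1+h_1/n)y_1\big)\,\rho(\eta^*+y_1/n,y').$$

For fixed $N$ and bounded $(h,t)$, this function vanishes unless $|y_1|\le C(1+|y'|)$. It is thus bounded by $C(1+|y|)^{-s-1}$. Hence $Z_n^N\to Z^N$ locally uniformly, almost surely, where $Z^N$ is the sum over $\mathcal L$, minus the integral, of

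$$T_N^{\rm in}\big(t-h_1\eta^*-\langle h',y'\rangle-y_1\big)\rho_0(y').\tag{10}$$

Apply Lemma 1 with $r=N/n$ and $M=N$. Together with (3), it gives a constant $c_1>0$ such that, for large $n$,

$$\mathbb P\Big(\sup_{|h|+|t|\le c_1N}|Z_n-Z_n^N|>C/N\Big)\le CN^{-1/2}.$$

A bound of the same form follows for $Z^{2N}-Z^N$. By the Borel-Cantelli lemma, $Z^N$ converges locally uniformly along $N=2^j$, almost surely. The processes $Z_n$ converge to the same continuous limit, locally uniformly in probability.

The $k$th distributional derivative of $T_1^{\rm in}$ is $\delta_0$ plus a test function. Hence

$$\widehat{T_N^{\rm in}}(\tau)=(2\pi i\tau)^{-k}\nu(N\tau),$$

where $\nu$ is bounded and tends to one at infinity. The periodization of (10) is continuous and has absolutely summable Fourier coefficients, so (2) applies. Dominated convergence identifies the limit with (9).

*Step 2: the optimal value.* Consider points $x$ with local coordinates $(n^{-k}\hat c,\,n^{-k/2}\hat h)$, where $(\hat c,\hat h)$ is bounded. Uniformly, $n(x-x^*)$ tends to $\hat h$ if $k=2$ and to zero if $k\ge3$. Set $V\equiv Z(0,0)$ for $k\ge3$. We claim that, uniformly on bounded sets,

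$$n^k\Gamma_n(x)=\hat c+V(\hat h)+o_P(1).\tag{11}$$

In case (a) the other thresholds stay slack by (3), so Step 1 gives (11).

In case (b), $\Gamma_n(x)-\Gamma(x)$ is the supremum over $\eta\in I$ of

$$(F_n-F)(x,\eta)-\big[\Gamma(x)-F(x,\eta)+F_Y^{(k)}(\eta)\big].$$

The bracket is at least $(\eta-\eta(x))^2/C$ on $I$. It is asymptotic to $\frac\kappa2(\eta-\eta(x))^2$ as $(x,\eta)\to(x^*,\eta^*)$. By Proposition 2(b), the first term is $O_P(n^{-k})$ uniformly. Hence only thresholds $\eta=\eta(x)+t/n$ with $t=O_P(n^{1-k/2})$ matter.

The same proposition shows that $\sup_t|Z(h,t)|$ is locally bounded in $h$. So $V$ is finite and continuous, and Step 1 again gives (11).

By (6), $n^k(f(x)-v)\to-\lambda\hat c+q(\hat h)$. For fixed $\hat h$ and $\delta>0$, the choice $\hat c=-V(\hat h)-\delta$ is feasible with probability tending to one. Conversely, bounded feasible points satisfy $\hat c\le-V(\hat h)+o_P(1)$. This verifies (7), with $\hat h$ running through a countable dense subset of $\mathcal C$.

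*Step 3: the limit is nontrivial.* Given $\mathcal L^*$, the variable $Z(0,0)$ has mean zero, and its absolute mean is at least the modulus of each Fourier coefficient.

Choose $w_0'\ne0$ with $\hat\rho_0(w_0')\ne0$. Haar measure has a smooth positive density near a basis whose first vector is $(0,w_0')$. For small $r$, with probability at least $r/C$, some $w\ne0$ therefore has $|w_1|\le r$ and $|\hat\rho_0(w')|\ge1/C$. Thus $\mathbb E|Z(0,0)|\ge r^{1-k}/C$. Letting $r\to0$, both the positive and the negative part of $Z(0,0)$ have infinite mean.

If $k\ge3$ or $I$ is finite, then $W_k\le\lambda Z(0,0)$, and hence $\mathbb E|W_k|=\infty$.

In the remaining case suppose that $W_2=0$ almost surely. Then $V(0)\ge0$ almost surely. The law of $\mathcal L$ is invariant under shears and translations, so (10) shows that $Z$ and $V$ are stationary. Consequently $V\ge0$ everywhere, almost surely. But then $W_2>0$ on the event $\{Z(0,0)>0\}$, which has positive probability. This is a contradiction. ∎

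## 7. Limit theorem for first order constraints

Let $k=1$ and let $I$ be finite. Let $\zeta$ have the density $\rho_0/p$, so that $\mathbb E\zeta=0$. Identify $\mathcal C=\{0\}\times\mathbb R^{s-1}$ with $\mathbb R^{s-1}$, and define

$$B(\theta)=\frac12\int\langle\theta,z'\rangle^2\,\partial_1\rho(\eta^*,z')\,dz',$$

$$\gamma(\psi)=\sup\Big\{u:\ \mathbb E\big\lceil u+\psi+\langle a,\zeta\rangle\big\rceil\le\psi+\tfrac12\ \text{ for some }a\in\mathbb R^{s-1}\Big\}.$$

The function $\gamma$ has period one, and $\gamma\le\frac12$. Taking $a=0$ gives $\gamma(\psi)\ge-\psi$ on $[-\frac12,\frac12)$. Since $\gamma(\psi)+\psi$ is nondecreasing, $\gamma$ has at most countably many discontinuities.

For an affine lattice $\mathcal L$ put

$$W_1(\mathcal L)=\inf_{w}\Big\{\frac{q(w')}{w_1^2}-\frac{\lambda p\,\gamma(\psi_w)}{w_1}\Big\},\qquad\psi_w=-\alpha_w-\frac{B(w')}{p\,w_1}.\tag{12}$$

The infimum runs over the primitive $w\in\mathcal L^*$ with $w_1>0$. The first term is the cost of aligning the constraint with the lattice hyperplanes normal to $w$. The second is the gain from the gaps between these hyperplanes.

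**Theorem 8.** Let the model be regular, with $k=1$ and $I$ finite.

(i) Under (L1),

$$n^{2/(s+1)}(v_n-v)\xrightarrow{d}W_1(\mathcal L),$$

where $\mathcal L$ is a Haar affine lattice. Almost surely, $-\infty<W_1(\mathcal L)<0$.

(ii) Under (L2), the sequence $n^{2/(s+1)}(v_n-v)$ is tight, and each of its limit distributions is concentrated on $(-\infty,0)$.

**Proof:** Write $\varepsilon=\varepsilon_n$. Let $\mathcal L_n$ be the image of $\Lambda_n$ under

$$y=\big((z_1-\eta^*)/\varepsilon,\ z'/\sqrt\varepsilon\big).$$

It has covolume one because $\varepsilon^{-(s+1)/2}=n$.

*Step 1: the limit lattice.* Under (L1), the equidistribution theorem gives (8) with a Haar affine lattice.

Under (L2), fix a bounded open box $\mathcal B$ in the rescaled dual space. Its preimage contains $(1+o(1))\,n\operatorname{vol}\mathcal B$ points of the original integer lattice, all of length $o(n)$. Hence $\mathcal L_n^*\setminus\{0\}$ meets $\mathcal B$ with probability at most $c_0^{-1}\operatorname{vol}\mathcal B+o(1)$. By Mahler's theorem the lattices are tight, so every subsequence has a further one along which (8) holds. The bound passes to the limit. Thus $\mathcal L^*\setminus\{0\}$ almost surely avoids any given null set.

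In both cases, almost surely, every nonzero $w\in\mathcal L^*$ has $w_1\ne0$ and $w'\ne0$. Also, every $\psi_w$ is a continuity point of $\gamma$, since it is uniform given $\mathcal L^*$. It suffices to prove that $W_1(\mathcal L)<0$ almost surely and that $\mathcal W_n\to W_1(\mathcal L)$ in probability.

*Step 2: the sign.* Minkowski's theorem, applied to thin cylinders about the first axis, gives distinct primitive vectors $w\in\mathcal L^*$ with $w'\to0$ and $w_1\to\infty$. Infinitely many of them satisfy $q(w')<\lambda pw_1/4$.

Any two are linearly independent. Given $\mathcal L^*$, their phases are therefore uniform and pairwise independent. By Chebyshev's inequality, almost surely one of them has $\psi_w\in[-\frac12,-\frac14]$ modulo one. Then $\gamma(\psi_w)\ge\frac14$, and the corresponding term of (12) is negative.

*Step 3: the rescaled model.* Parametrize decisions near $x^*$ by

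$$x=\frac{(1,-\sqrt\varepsilon\,\theta)}{1+\varepsilon\tau/\eta^*},\qquad(\tau,\theta)\in\mathbb R\times\mathbb R^{s-1}.$$

The event $\langle x,z\rangle<\eta^*$ becomes $y_1<\tau+\langle\theta,y'\rangle$. Taylor's formula, the centering of $\rho_0$ and (6) give, locally uniformly,

$$\frac{\Gamma(x)}\varepsilon\to p\tau+B(\theta),\qquad\frac{f(x)-v}\varepsilon\to q(\theta)-\lambda\big(p\tau+B(\theta)\big).\tag{13}$$

The restriction $\Delta\le R\varepsilon$ keeps $(\tau,\theta)$ bounded. On bounded sets the other thresholds are slack by (3). Feasibility then means $\Phi_n(\tau,\theta)\le0$, where

$$\Phi_n(\tau,\theta)=\varepsilon^{-1}\big(P_n(y_1<\tau+\langle\theta,y'\rangle)-F_Y^{(1)}(\eta^*)\big).$$

This function is nondecreasing in $\tau$.

*Step 4: limits of the constraint.* Fix a realization and a sequence $\theta_n\to\theta$. For $w\in\mathcal L^*$ set

$$a_n(w)=\big((w^n)'+w_1^n\theta_n\big)/\sqrt\varepsilon.$$

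We have $|a_n(w)|\to\infty$ unless $w$ lies on the line $w'=-w_1\theta$. After passing to a subsequence, one of two cases occurs.

- *No alignment:* $|a_n(w)|\to\infty$ for all $w\ne0$. Put $\Phi(\tau)=p\tau+B(\theta)$.
- *Alignment:* $\theta=-w'/w_1$ for a primitive $w$ with $w_1>0$, and $a_n(w)\to a$. Put

$$\Phi(\tau)=\frac p{w_1}\Big(\mathbb E\big\lceil u+\psi_w+\langle a,\zeta\rangle\big\rceil-\psi_w-\frac12\Big),\qquad u=w_1\Big(\tau+\frac{B(\theta)}p\Big).\tag{14}$$

We claim that $\int\varphi\,\Phi_n(\cdot,\theta_n)\to\int\varphi\,\Phi$ for every $\varphi\in C_c^\infty(\mathbb R)$.

Let $\bar\varphi(t)=\int_t^\infty\varphi$ and

$$\Psi_n(t,z')=\bar\varphi(t)\,\rho\big(\eta^*+\varepsilon t+\sqrt\varepsilon\langle\theta_n,z'\rangle,\ z'\big).$$

Use (2), (3) and (13), and substitute $y_1=t+\langle\theta_n,y'\rangle$, $y'=z'/\sqrt\varepsilon$. This yields

$$\int\varphi\,\Phi_n(\cdot,\theta_n)=\int\varphi(\tau)\big(p\tau+B(\theta)\big)d\tau+\sum_{w\ne0}\hat\Psi_n\big(w_1^n,a_n(w)\big)\mathrm e(\alpha_w)+o(1).\tag{15}$$

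Every derivative of $\Psi_n$ has $L^1$ norm $O(1/\varepsilon)$. The norm is $O(1)$ if at least one differentiation is in $t$. Therefore

$$|\hat\Psi_n(w_1,a)|\le C\min\{|w_1|^{-1},\varepsilon^{-1}\}\,(1+|w_1|+|a|)^{-s-2}.\tag{16}$$

Since $\theta_n$ is bounded, each $w\ne0$ satisfies $|w_1^n|\ge|w|/C$ or $|a_n(w)|\ge|w|/(C\sqrt\varepsilon)$. In either case its term in (15) is at most $C|w|^{-s-2}$. We may thus pass to the limit termwise.

By (16), terms with $|a_n(w)|\to\infty$ vanish. This proves the claim when there is no alignment.

Under alignment, only the multiples $lw$ remain. Integrate by parts in $t$. The term in which the derivative falls on $\rho$ is $O(\varepsilon)$, by (16) applied to $\partial_1\rho$. Hence the sum in (15) tends to

$$\sum_{l\ne0}\frac{\hat\varphi(lw_1)\hat\rho_0(la)}{-2\pi i\,lw_1}\,\mathrm e(l\alpha_w)=\frac p{w_1}\int\varphi(\tau)\,\mathbb E\,b\big(w_1\tau-\alpha_w+\langle a,\zeta\rangle\big)\,d\tau.$$

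Here $b(t)=\lceil t\rceil-t-\frac12$, whose Fourier series is $\sum_{l\ne0}\mathrm e(lt)/(2\pi il)$. Since $w_1\tau-\alpha_w=u+\psi_w$ and $\mathbb E\zeta=0$, this gives (14) and proves the claim.

In both cases $\Phi$ is nondecreasing and left-continuous. Testing against probability densities supported just to the left of $\tau$, we obtain

$$\liminf_n\Phi_n(\tau_n,\theta_n)\ge\Phi(\tau)\quad\text{if }\tau_n\to\tau,\qquad\limsup_n\Phi_n(\tau',\theta_n)\le\Phi(\tau)\quad\text{if }\tau'<\tau.\tag{17}$$

*Step 5: lower bound.* Fix $R$ and suppose $\liminf\mathcal W_n^R<\infty$. Along a subsequence realizing this limit, choose feasible asymptotic minimizers $(\tau_n,\theta_n)\to(\tau,\theta)$ to which Step 4 applies. By (17), $\Phi(\tau)\le0$.

Without alignment, the limit objective in (13) is nonnegative, and hence exceeds $W_1(\mathcal L)$. With alignment, (14) gives $u\le\gamma(\psi_w)$, and the limit objective is

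$$\frac{q(w')}{w_1^2}-\frac{\lambda pu}{w_1}\ge W_1(\mathcal L).$$

Thus $\liminf\mathcal W_n^R\ge W_1(\mathcal L)$.

*Step 6: upper bound.* Fix a primitive $w$ with $w_1>0$, a real representative $\psi$ of $\psi_w$, and $\delta>0$. By continuity of $\gamma$ at $\psi$, there are $\psi'\in(\psi-\delta,\psi)$, $u'>\gamma(\psi)-\delta$ and $a$ such that

$$\mathbb E\big\lceil u'+\psi'+\langle a,\zeta\rangle\big\rceil\le\psi'+\tfrac12<\psi+\tfrac12.$$

Choose $\theta_n=(\sqrt\varepsilon\,a-(w^n)')/w_1^n$, so that $a_n(w)=a$. Let $\tau$ correspond in (14) to $u=u'+\psi'-\psi>\gamma(\psi)-2\delta$. Then $\Phi(\tau)<0$. By (17), the point $(\tau-\delta,\theta_n)$ is feasible for large $n$.

Using (13) and letting $\delta\to0$, we find that $\limsup\mathcal W_n$ is at most the term of (12) belonging to $w$. Steps 5 and 6 verify (7), which completes the proof. ∎

**Comparison with Monte Carlo.** For $n$ independent scenarios, the empirical error is $O_P(n^{-1/2})$ uniformly over half-spaces, which form a Vapnik-Chervonenkis class. By (6) and uniqueness of $x^*$, the optimal value inherits this bound. In the setting of Theorem 8, lattice scenarios are therefore strictly worse than Monte Carlo when $s\ge4$, although $d_n(x)=O_P(n^{-1})$ for each fixed $x$. Moreover $\mathbb P(v_n<v)\to1$, so the computed solutions violate the true constraint with probability tending to one.

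## 8. Conclusions

- For smooth densities, affine outcomes and $k\ge2$, lattice scenarios attain the optimal exponent $k$ under the uniform dominance condition. In this setting, higher order does improve the accuracy of scenario approximations.
- For regular models with $k\ge3$ and rotated lattices, the limit has no mean. Normal confidence intervals are not justified by this limit.
- For regular chance constrained models, pointwise accuracy misrepresents the error of the optimal value. A smooth benchmark satisfying (R2)(b) restores the bound $O_P(n^{-1})$.
- The constants depend on the dimension. Limit laws with several binding thresholds, and lattices mapped through nonlinear transformations, are not covered.
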